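# Certified Global Selection of Hyperparameters in the Latent Dirichlet Allocation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In Latent Dirichlet Allocation (LDA), the empirical Bayes choice of the hyperparameter maximizes an intractable marginal likelihood. George and Doss (2018) proved that a Markov chain Monte Carlo estimate of this maximizer is consistent and asymptotically normal as the simulation length tends to infinity. We give a finite-sample theorem for the same problem. Our procedure returns a set which, with prescribed probability, contains every global maximizer, and contains only points whose log marginal likelihood is within $\epsilon$ of the maximum. No concavity, uniqueness or moment condition is needed. The number of posterior draws is logarithmic in the dimensions of the corpus, and otherwise depends on the corpus only through a flatness parameter, which the user need not know. A lower bound shows that both dependences are essentially optimal among methods that see the data only through posterior draws. One additional Markov chain run recovers the three conclusions of George and Doss under fewer conditions. On model-generated corpora of $D$ documents the procedure needs polylogarithmically many draws, whereas importance sampling from a fixed grid needs exponentially many.

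**Running Title:** Certified Hyperparameter Selection in LDA

**Key words and phrases:** Branch and bound, empirical Bayes inference, finite-sample confidence set, latent Dirichlet allocation, path sampling.

## 1 Introduction

Latent Dirichlet Allocation (LDA, Blei et al. 2003) explains a corpus of documents through a small number of topics, each a probability distribution on the vocabulary. Suppose there are $D$ documents, of lengths $n_1,\dots,n_D$, a vocabulary of size $V\ge2$, and $K\ge2$ topics. The model has four levels.

1. The topics $\beta_1,\dots,\beta_K$ are independent $\mathrm{Dir}_V(\eta,\dots,\eta)$ vectors.
2. Independently of these, the topic proportions $\theta_1,\dots,\theta_D$ are independent $\mathrm{Dir}_K(\alpha_1,\dots,\alpha_K)$ vectors.
3. Given the proportions, each position $i$ of each document $d$ independently receives a label $z_{di}$ drawn from $\theta_d$.
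4. Given all of the above, each word $w_{di}$ is drawn independently from $\beta_{z_{di}}$.

The hyperparameter is $h=(\eta,\alpha_1,\dots,\alpha_K)$, of dimension $p=K+1$. In the *symmetric case* the $\alpha_j$ share one value $\alpha$, so that $h=(\eta,\alpha)$ and $p=2$. Write $\psi=(\beta,\theta,z)$, and let $\nu_h$ be its prior, $\ell$ the likelihood, and $\nu_{h,w}$ the posterior. The marginal likelihood is $m(h)=\int\ell\,d\nu_h$, and an empirical Bayes analysis uses a maximizer $\hat h$ of $m$.

George and Doss (2018) estimate $\hat h$ with the Augmented Collapsed Gibbs Sampler (ACGS). Each sweep of this chain updates $z$ by the collapsed Gibbs sampler of Griffiths and Steyvers (2004), and then draws $(\beta,\theta)$ from its conditional posterior given $z$. From a run $\psi_1,\dots,\psi_n$ at a fixed value $h_*$ they form

$$B_n(h)=\frac1n\sum_{i=1}^n\frac{\nu_h(\psi_i)}{\nu_{h_*}(\psi_i)}.\tag{1.1}$$

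Their Theorem 1, which builds on Doss and Park (2018), says that the maximizer of $B_n$ is strongly consistent, is asymptotically normal, and yields an asymptotic confidence ellipse. It assumes that $\hat h$ is unique, nondegenerate and in a given compact set, that $B_n$ has a unique maximizer, and that $h_*<2h$ coordinatewise for every $h$ in that set. The theorem does not say how large $n$ must be. This matters, because Cappé et al. (2002) showed that estimates such as (1.1) can require a simulation size exponential in the number of observations. George and Doss therefore also use serial tempering on a grid, which they shrink by a heuristic rule.

Later work has improved the methodology. Xia and Doss (2020) and Doss and Linero (2024) avoid the grid by putting a prior on $h$ and running a chain on $(\psi,h)$. Such a chain has to cross any valleys that separate the modes of $m$. Papaspiliopoulos et al. (2026) use umbrella sampling, which needs only chains with $h$ held fixed, and prove uniform consistency for fixed and for dense grids. The guarantees for these estimators of $m$ are again limit theorems in the simulation size.

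Finite-sample results exist for two neighboring problems. Gradient methods for the marginal likelihood have nonasymptotic bounds under strong log-concavity (Akyildiz et al. 2023) or a Polyak–Łojasiewicz inequality (Cuin et al. 2025), both of which exclude suboptimal local maxima. For one-parameter Gibbs families, the cost of estimating ratios of normalizing constants is well understood (Harris and Kolmogorov 2024; Guo et al. 2026). In the worst case it is at least proportional to the logarithm of the ratio, which here is typically of order $D$.

We show that the global maximizer can be found and certified far more cheaply than that. The function $\log m$ is convex up to a known term, and it is bounded above by its maximum. These two facts force the noise in a path sampling estimate to be small wherever $\log m$ is near its maximum. The noise therefore shrinks along with the search region, and each halving of the region costs about the same number of draws. To our knowledge, this gives the first finite-sample guarantee for the global empirical Bayes choice in LDA.

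Section 2 presents the procedure and the two main theorems. Section 3 gives a lower bound and a comparison with importance sampling. Section 4 discusses limitations, and all proofs are in the Appendix.

## 2 Estimation of the Maximizer of the Marginal Likelihood

Section 2.1 describes the structure of $m$ that we exploit. Section 2.2 turns it into a confidence set, and Section 2.3 combines that set with (1.1).

### 2.1 Convexity and the Accuracy of Path Sampling

The priors form an exponential family: with respect to a measure free of $h$, $\nu_h$ has density $\exp\{\langle h,T(\psi)\rangle-A(h)\}$, where

$$T(\psi)=\Big(\sum_{j,v}\log\beta_{jv},\ \sum_d\log\theta_{d1},\ \dots,\ \sum_d\log\theta_{dK}\Big),$$

$$A(h)=K\{V\log\Gamma(\eta)-\log\Gamma(V\eta)\}+D\Big\{\sum_j\log\Gamma(\alpha_j)-\log\Gamma\Big(\sum_j\alpha_j\Big)\Big\}.$$

In the symmetric case the last $K$ coordinates of $T$ are replaced by their sum. Put $F=\log m$ and $\Lambda=F+A$, and let $E_h$ denote expectation under $\nu_{h,w}$. Then

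$$E_h\,e^{\langle u,T\rangle}=e^{\Lambda(h+u)-\Lambda(h)}\qquad\text{for }h,\,h+u\in(0,\infty)^p,\tag{2.1}$$

so $\Lambda$ is smooth and convex.

We search a box $\mathcal H=\prod_l[h_l^L,h_l^U]$ with $0<h_l^L<h_l^U$. Fix an integer $M\ge2$ so large that, with $\gamma=2/M$, the enlarged box

$$\mathcal H^+=\prod_l\big[h_l^L-\gamma(h_l^U-h_l^L),\ h_l^U+\gamma(h_l^U-h_l^L)\big]$$

lies in $(0,\infty)^p$. Let $\underline h$ be the smallest of its lower endpoints, put $c_0^2=2(\log\Gamma)''(\underline h)$, and define

$$\|v\|=c_0\max\big\{\sqrt{KV}\,|v_1|,\ \sqrt{KD}\,|v_2|,\dots,\sqrt{KD}\,|v_p|\big\}.$$

This norm is comparable to the Fisher metric of the prior. Section A.1 shows that

$$c_1\|v\|^2\le v^\top\nabla^2A(h)\,v\le\|v\|^2,\qquad h\in\mathcal H^+,\tag{2.2}$$

where $c_1\in(0,1]$ depends only on $\mathcal H$ and $M$. All diameters refer to this norm. Grids and cubes are described in rescaled coordinates, in which it is the ordinary maximum norm.

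We use two conditions. The second is needed only for the central limit theorem and the ellipse.

- **B1** The maximum of $m$ over $\mathcal H^+$ is attained in $\mathcal H$.
- **B2** The maximizer $\hat h$ in $\mathcal H$ is unique and interior, and $I=-\nabla^2F(\hat h)$ is nonsingular.

Under the conditions of George and Doss (2018), both hold for any box whose interior contains their compact set.

Define the deficit and its level sets by

$$\Delta(h)=\max_{\mathcal H}F-F(h),\qquad\mathcal L(u)=\{h\in\mathcal H:\Delta(h)\le u\}.$$

Condition B1 says that $\Delta\ge0$ on $\mathcal H^+$.

**Lemma 1** *Under B1, $\Delta(y)\le M\Delta(x)+\|y-x\|^2$ for all $x,y\in\mathcal H$.*

To estimate $F(y)-F(x)$ we use path sampling (Gelman and Meng 1998). Let $v=y-x$, draw $\psi_i$ independently from the posterior at $x+(i/k)v$ for $i=0,\dots,k-1$, and set

$$W_k(x,y)=\frac1k\sum_{i=0}^{k-1}\langle v,T(\psi_i)\rangle-A(y)+A(x).$$

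**Lemma 2** *Assume B1. Let $x,y\in\mathcal H$, let $q\ge M$ and $\lambda\ge1$ be integers, and let $\xi>0$. With probability at least $1-2e^{-\xi}$,*

$$\big|W_{q\lambda}(x,y)-F(y)+F(x)\big|\le\frac M{2q}\big\{\Delta(x)+\Delta(y)+2\|y-x\|^2\big\}+\frac\xi\lambda.$$

The proof telescopes an exponential moment. That device underlies the identity of Jarzynski (1997) and the bounds of Grosse et al. (2015), and Guo et al. (2026) apply it to second moments. The point of Lemma 2 is that the error is controlled by the deficits at the two endpoints, with no assumption on the posterior variance of $T$ along the segment.

### 2.2 A Confidence Set that is Valid in Finite Samples

The procedure is a branch and bound scheme, in the spirit of Munos (2011) and of the certified algorithms of Bachoc et al. (2021). Those algorithms observe exact function values. We have only noisy differences, which we add up along a tree.

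**The refinement step.** The input is a box $Q\subset\mathcal H$ with lower corner $o$, a mesh $\sigma$, and a failure probability $\delta'$. Let $\mathcal G=Q\cap(o+\sigma\mathbb Z^p)$, and let $J$ be the smallest positive integer with $2^J\sigma>\operatorname{diam}Q$.

The *level* of a grid point $o+\sigma\mathbf i\ne o$ is the largest $j$ such that $2^j$ divides every coordinate of $\mathbf i$; thus $0\le j<J$. Its *parent* is obtained by rounding the coordinates of $\mathbf i$ down to multiples of $2^{j+1}$. This makes $\mathcal G$ a tree with root $o$.

Put $\omega_j=J$ if $p=2$ and $\omega_j=(j+1)(j+2)$ if $p\ge3$, so that $\sum_{j<J}1/\omega_j\le1$. Let

$$\xi=\log(2^{Jp+1}/\delta'),\qquad q_j=4^{j+1}M^2\omega_j,\qquad\lambda_j=\lceil2\omega_j\xi/\sigma^2\rceil.$$

Set $\widehat F(o)=0$. For $y$ of level $j$ with parent $x$, set $\widehat F(y)=\widehat F(x)+W_{q_j\lambda_j}(x,y)$, using fresh draws. The output is the union of the cells $Q\cap(x+[0,\sigma]^p)$ over those $x\in\mathcal G$ with

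$$\widehat F(x)\ge\max_{\mathcal G}\widehat F-3M\sigma^2.$$

> **Algorithm 1:** Certified maximization.
>
> **Data:** A tolerance $\epsilon\in(0,1]$ and a failure probability $\delta\in(0,1)$.
>
> **Result:** A set $\mathcal C\subset\mathcal H$.
>
> 1. Put $\sigma_s=2^s\sqrt{\epsilon/(7M^2)}$. Let $S$ be the smallest nonnegative integer with $\sigma_S\ge\operatorname{diam}\mathcal H$. Set $Q=\mathcal H$.
> 2. For $s=S,S-1,\dots,0$: let $\mathcal C$ be the output of the refinement step with input $(Q,\sigma_s,\delta/2^{s+1})$, and replace $Q$ by the smallest box containing $\mathcal C$.

The cost depends on how flat $m$ is. Let $\kappa_\epsilon$ be the largest $\kappa\le1$ such that

$$\operatorname{diam}\mathcal L(u)\le\sqrt{u/\kappa}\qquad\text{for all }u\ge\epsilon.$$

In view of (2.2), this is a global analogue of the ratio of observed information to complete-data information. It is always at least $\underline\kappa=\min\{1,\epsilon/(\operatorname{diam}\mathcal H)^2\}$. The algorithm does not use it.

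Let $\tau$ be the smallest positive number of sweeps that brings the collapsed Gibbs sampler within total variation distance $1/4$ of its target, for every $h\in\mathcal H$ and every starting state. It is finite, because the transition probabilities are positive and continuous in $h$.

**Theorem 1** *Assume B1. With exact posterior draws, Parts 1 and 2 below hold together with probability at least $1-\delta$.*

1. *The output of Algorithm 1 satisfies*
$$\mathcal L\big(\epsilon/(7M^2)\big)\subset\mathcal C\subset\mathcal L(\epsilon).$$
*In particular, $\mathcal C$ contains every maximizer of $m$ in $\mathcal H$, and $\operatorname{diam}\mathcal C\le\sqrt{\epsilon/\kappa_\epsilon}$.*

2. *The number of draws is at most $N(\kappa_\epsilon)$, where*
$$N(\kappa)=C\,\kappa^{-p/2}\,L_\kappa\Big\{\log(KDV)+\frac1\epsilon\log\frac2{\kappa\delta}\Big\}.\tag{2.3}$$
*Here $L_\kappa=1$ if $p\ge3$, $L_\kappa=\log^3(2/\kappa)$ if $p=2$, and $C$ depends only on $\mathcal H$ and $M$.*

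3. *The number of draws never exceeds $N(\underline\kappa)$. If each exact draw is replaced by the last state of a separate ACGS run of $t$ sweeps, started anywhere, then Parts 1 and 2 hold with probability at least $1-\delta-N(\underline\kappa)2^{-\lfloor t/\tau\rfloor}$.*

**Remark 1** The theorem allows local maxima, several global maxima, and singular Hessians. Dropping uniqueness matters for arbitrary Dirichlets. There $m$ is invariant under permutations of $\alpha_1,\dots,\alpha_K$, so the global maximizer can be unique only if its $\alpha_j$ are all equal.

**Remark 2** Under B2, $\Delta(h)/\|h-\hat h\|^2$ is bounded away from zero on $\mathcal H$, so $\inf_\epsilon\kappa_\epsilon>0$. With $N$ draws the diameter of $\mathcal C$ is then $O(N^{-1/2})$. This is the rate of the asymptotic ellipse, now attained with finite-sample coverage.

**Remark 3** The proofs of Parts 1 and 2 use only (2.1), the upper bound in (2.2), and B1. They hold for any bounded positive likelihood $\ell$, and for other exponential families of priors.

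### 2.3 Asymptotic Normality and Confidence Ellipses

Part 3 of Theorem 1 requires a bound on $\tau$. For asymptotic statements no such bound is needed.

Take $n=b^2$ for an integer $b\ge2$. As a pilot, run Algorithm 1 with $\epsilon=1/\log n$, $\delta=n^{-2}$, and $t=\lceil\log^2n\rceil$ sweeps per draw, and call its output $\mathcal C_n$. Pick $h_*\in\mathcal C_n$, run the ACGS at $h_*$ for $n$ sweeps, and let $\hat h_n$ maximize (1.1) over $\mathcal C_n$.

Write $T_i=T(\psi_i)$ for the values in this last run and $\bar T$ for their mean. Let $\bar T_1,\dots,\bar T_b$ be the means of $b$ consecutive batches of length $b$. Put

$$\widehat I_n=\nabla^2A(h_*)-\frac1n\sum_{i=1}^n(T_i-\bar T)(T_i-\bar T)^\top,\qquad\widehat\Omega_n=\sum_{j=1}^b(\bar T_j-\bar T)(\bar T_j-\bar T)^\top,$$

and $\widehat\Sigma_n=\widehat I_n^{-1}\widehat\Omega_n\widehat I_n^{-1}$. Finally, let $\Omega$ be the asymptotic covariance matrix of $T$ along the ACGS run at $\hat h$.

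**Theorem 2** *Fix the corpus and assume B1. The pilot uses $O((\log n)^{p/2+5})$ sweeps, and as $n\to\infty$:*

1. *The distance from $\hat h_n$ to the set of maximizers of $m$ in $\mathcal H$ tends to zero almost surely.*
2. *Under B2, $n^{1/2}(\hat h_n-\hat h)\xrightarrow{d}\mathcal N_p(0,\Sigma)$, where $\Sigma=I^{-1}\Omega I^{-1}$ is positive definite.*
3. *Under B2, $\widehat\Sigma_n\to\Sigma$ almost surely, and the probability that the ellipse $\{h:n(\hat h_n-h)^\top\widehat\Sigma_n^{-1}(\hat h_n-h)\le\chi^2_{p,.95}\}$ contains $\hat h$ tends to $.95$.*

**Remark 4** These are the three conclusions of Theorem 1 of George and Doss (2018), without their restriction on $h_*$ or their uniqueness condition on $B_n$. The matrix $\Sigma$ is the one that (1.1) would have if the user could set $h_*=\hat h$. Moving $h_*$ toward the maximizer goes back to Geyer and Thompson (1992); the pilot guarantees that it moves to the global one.

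## 3 Evaluation: Optimality and Comparison with Importance Sampling

We first ask whether (2.3) can be improved. We then compare it with the cost of existing estimators on corpora generated from the model.

### 3.1 A Lower Bound on the Number of Posterior Draws

By a *sampling procedure* we mean a randomized rule that knows the priors, requests exact posterior draws at adaptively chosen points of $\mathcal H^+$, and returns a point. It has no other access to the likelihood. Let $\rho$ be the length, in the norm $\|\cdot\|$, of the shortest side of $\mathcal H$. It is of order $\sqrt{K\min(D,V)}$.

**Theorem 3** *There are constants $c,\kappa^*>0$, depending only on $\mathcal H$ and $M$, with the following property. Let $0<\kappa\le\kappa^*$ and $\rho\ge\kappa^{-2}$. For every sampling procedure that makes at most $c\,\kappa^{-p/2}\log\rho$ draws, there is a bounded positive likelihood satisfying B1 and $\kappa_1\ge\kappa$ for which the procedure returns a point of $\mathcal L(1)$ with probability at most $1/4$.*

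Suppose that $\log D$ and $\log V$ are comparable, $\epsilon=1$, and $\delta$ is fixed. In the range covered by Theorem 3, the bound (2.3) is then optimal up to a constant when $p\ge3$, and up to the factor $\log^3(2/\kappa)$ when $p=2$.

### 3.2 Comparison on Corpora with Many Documents

In this subsection we take the symmetric case and fix $K$, $V$, and a common document length $n_0$. Constants may depend on everything that is held fixed, but not on $D$.

Let $\beta^0$ be a topic matrix with positive entries and linearly independent rows. Let $\pi_\eta$ be the prior density of $\beta$, and let $\eta_0$ maximize the strictly log-concave function $\eta\mapsto\pi_\eta(\beta^0)$.

**Proposition 1** *Let $3\le K\le V$ and $n_0\ge3$. Generate the documents from levels 2–4 of the model with parameters $\alpha_0$ and $\beta^0$, and suppose that $(\eta_0,\alpha_0)$ is interior to $\mathcal H$. As $D\to\infty$, the maximizers of $m$ over $\mathcal H^+$ converge in probability to $(\eta_0,\alpha_0)$. With probability tending to one, B1 holds and $\kappa_1\ge c/\log D$.*

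On such corpora, Algorithm 1 with $\epsilon=1$ and fixed $\delta$ locates $\hat\alpha$ to within $O(\sqrt{\log D/D})$ using

$$O\big((\log D)^2(\log\log D)^3\big)$$

draws. The next result, an LDA version of the phenomenon found by Cappé et al. (2002), gives the contrast.

**Proposition 2** *Take any corpus satisfying B1, let $(\hat\eta,\hat\alpha)$ maximize $m$ in $\mathcal H$, and let $d>0$. Suppose that the marginal law of each of $\psi_1,\dots,\psi_n$ is a mixture of posteriors at points $(\eta,\alpha)\in\mathcal H$ with $|\alpha-\hat\alpha|\ge d$. Let $(\tilde\eta,\tilde\alpha)$ maximize $\sum_iu_i\nu_h(\psi_i)$ over $\mathcal H$, where the weights $u_i>0$ may depend on the sample but not on $h$. There are constants $c,C>0$ such that, if $n\le e^{cDd^2}$, then*

$$P(|\tilde\alpha-\hat\alpha|\le cd)\le Ce^{-cDd^2}.$$

For chains in stationarity, this covers (1.1), the serial tempering estimator of George and Doss (2018), and the functional estimator of Papaspiliopoulos et al. (2026) with a flat prior on $h$. Suppose one of these uses a fixed finite grid whose $\alpha$-values do not include $\alpha_0$. On the corpora of Proposition 1, it then needs exponentially many draws to reach even a small constant accuracy. Proposition 2 does not cover adaptive grids or chains on $(\psi,h)$.

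## 4 Discussion

The global empirical Bayes choice in LDA can be certified from draws of the posterior at fixed hyperparameters, with no assumption on the shape of the marginal likelihood inside the search box. The saving comes from estimating $\log m(h)$ only to within a fraction of its distance from the maximum.

The results have limits. Cost is measured in posterior draws, and converting it to computing time involves $\tau$, for which we give no useful bound. The constant in (2.3) is conservative and grows exponentially with $p$, and we have not studied the procedure numerically. Theorem 3 ranges over general likelihoods paired with the LDA prior, so it does not exclude faster methods that use the form of the LDA likelihood. It also concerns only $\epsilon=1$; we do not claim that the joint dependence of (2.3) on $\kappa$ and $\epsilon$ is optimal.

## Appendix

### A.1 The Curvature of the Prior

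Let $\varphi=(\log\Gamma)''$, which is positive, decreasing and convex. The terms subtracted in $A$ are convex, so

$$v^\top\nabla^2A(h)v\le\varphi(\underline h)\big\{KVv_1^2+KD\max_{l\ge2}v_l^2\big\}\le\|v\|^2.$$

For an integer $r\ge2$, Gauss's multiplication formula shows that $r\log\Gamma(x)-\log\Gamma(rx)$ has second derivative

$$\sum_{i=0}^{r-1}\{\varphi(x)-\varphi(x+i/r)\}\ge r\,|\varphi'(x+1)|/4.$$

This gives the lower bound in (2.2) for the $\eta$-coordinate, and for the $\alpha$-coordinate in the symmetric case. In the general case $K=p-1$ is determined by $\mathcal H$. The $\alpha$-block of $\nabla^2A$ is then $D$ times the Dirichlet Fisher information, which is continuous and positive definite on the compact set $\mathcal H^+$. $\square$

### A.2 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Put $v=y-x$. Since $\Delta$ equals $A-\Lambda$ plus a constant, (2.2) shows that $t\mapsto\Delta(x+tv)-t^2\|v\|^2/2$ is concave on $[-\gamma,1]$. Compare its value at $0$ with its values at the endpoints, and use $\Delta(x-\gamma v)\ge0$. This gives

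$$(1+\gamma)\Delta(x)\ge\gamma\{\Delta(y)-\|v\|^2/2\}-\gamma^2\|v\|^2/2.$$

The lemma follows because $(1+\gamma)/\gamma\le M$ and $(1+\gamma)/2\le1$. $\square$

**Proof of Lemma 2.** Put $v=y-x$, $k=q\lambda$, and $u=1/q\le\gamma$. The function $g(t)=\Lambda(x+tv)$ is convex on $[-\gamma,1+\gamma]$, so $G(t)=g(1+t)-g(t)$ is nondecreasing on $[-\gamma,\gamma]$. The error to be bounded is $Z=k^{-1}\sum_i\langle v,T(\psi_i)\rangle-G(0)$. By independence and (2.1),

$$\log Ee^{\pm\lambda Z}=\sum_{i=0}^{k-1}\Big\{g\Big(\frac{i\pm\lambda}k\Big)-g\Big(\frac ik\Big)\Big\}\mp\lambda G(0).$$

Both sums telescope:

$$\begin{aligned}\log Ee^{\lambda Z}&=\sum_{j=0}^{\lambda-1}\{G(j/k)-G(0)\}\le\lambda\{G(u)-G(0)\},\\ \log Ee^{-\lambda Z}&=\sum_{j=1}^{\lambda}\{G(0)-G(-j/k)\}\le\lambda\{G(0)-G(-u)\}.\end{aligned}$$

Let $s_+$ and $s_-$ be the slopes of the chords of $g$ over $[1,1+\gamma]$ and $[-\gamma,0]$. By convexity, the chords over $[1,1+u]$ and $[1-u,1]$ have slope at most $s_+$, and those over $[0,u]$ and $[-u,0]$ have slope at least $s_-$. Hence $G(u)-G(0)$ and $G(0)-G(-u)$ are both at most $u(s_+-s_-)$.

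Now $\Lambda$ equals $A-\Delta$ plus a constant, and $\Delta\ge0$ on $\mathcal H^+$. With (2.2), this gives

$$\gamma(s_+-s_-)=g(1+\gamma)-g(1)-g(0)+g(-\gamma)\le\Delta(x)+\Delta(y)+\gamma(1+\gamma)\|v\|^2.$$

Since $u/\gamma=M/(2q)$ and $\gamma(1+\gamma)\le2$, Markov's inequality applied to $e^{\lambda Z}$ and $e^{-\lambda Z}$ completes the proof. $\square$

### A.3 Proof of Theorem 1

We begin with a single refinement step.

**Lemma 3** *Assume B1 and $\mathcal L(\sigma^2)\subset Q$. With probability at least $1-\delta'$, the output $\mathcal C$ of the refinement step satisfies $\mathcal L(\sigma^2)\subset\mathcal C\subset\mathcal L(7M^2\sigma^2)$.*

**Proof.** The tree has fewer than $2^{Jp}$ edges. So with probability at least $1-\delta'$ the bound of Lemma 2 holds on all of them. Assume that it does, and fix $x\in\mathcal G$.

Apart from the root, the path from $x$ to $o$ contains at most one point of each level. Its point of level $j$, if there is one, is within $2^j\sigma$ of $x$. The parent of that point is within $2^{j+1}\sigma$ of $x$, and the edge between the two has length $2^j\sigma$. By Lemmas 1 and 2, the error on this edge is at most

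$$\frac M{2q_j}\big\{2M\Delta(x)+7\cdot4^j\sigma^2\big\}+\frac\xi{\lambda_j}\le\frac{\Delta(x)/4+\sigma^2}{\omega_j}.$$

Put $\widetilde\Delta=\Delta(o)-\widehat F$. Summing along the path gives

$$\tfrac34\Delta(x)-\sigma^2\le\widetilde\Delta(x)\le\tfrac54\Delta(x)+\sigma^2,\qquad x\in\mathcal G.\tag{A.1}$$

The cell of $x$ is retained exactly when $\widetilde\Delta(x)\le\min_{\mathcal G}\widetilde\Delta+3M\sigma^2$. Some cell contains a maximizer of $m$, and by Lemma 1 its grid point has deficit at most $\sigma^2$. Hence (A.1) gives

$$-\sigma^2\le\min_{\mathcal G}\widetilde\Delta\le\tfrac94\sigma^2.$$

If the cell of $x$ meets $\mathcal L(\sigma^2)$, then $\Delta(x)\le(M+1)\sigma^2$ by Lemma 1. Therefore

$$\widetilde\Delta(x)-\min_{\mathcal G}\widetilde\Delta\le\{\tfrac54(M+1)+2\}\sigma^2\le3M\sigma^2,$$

and the cell is retained. Conversely, if the cell of $x$ is retained, (A.1) gives $\Delta(x)\le(4M+13/3)\sigma^2$. By Lemma 1, every point of that cell has deficit at most $(4M^2+13M/3+1)\sigma^2\le7M^2\sigma^2$. $\square$

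**Proof of Part 1.** Apply Lemma 3 at each stage, conditionally on the earlier stages. Its hypothesis holds at stage $S$, where $Q=\mathcal H$, and its conclusion at stage $s$ implies its hypothesis at stage $s-1$. So with probability at least $1-\delta$, the output of every stage $s$ lies between $\mathcal L(\sigma_s^2)$ and $\mathcal L(4^s\epsilon)$. Take $s=0$. $\square$

**Proof of Part 2.** Work on the same event, and write $\kappa=\kappa_\epsilon$. In a maximum norm, a set and its smallest enclosing box have the same diameter. So at a stage $s<S$,

$$\operatorname{diam}Q\le\sqrt{4^{s+1}\epsilon/\kappa}=\sqrt{28}\,M\sigma_s\kappa^{-1/2}.$$

At stage $S$ we have $J=1$. Thus $2^J\le11M\kappa^{-1/2}$ at every stage.

There are at most $2^{(J-j)p}$ points of level $j$. The number of draws at stage $s$ is therefore at most

$$4M^22^{Jp}\sum_{j<J}2^{-j(p-2)}\omega_j\Big(1+\frac{2\omega_j\xi}{\sigma_s^2}\Big)\le C\kappa^{-p/2}L_\kappa\Big\{1+\frac{s+\log(2/(\kappa\delta))}{4^s\epsilon}\Big\}.$$

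Here we used that $\sum_{j<J}2^{-j(p-2)}\omega_j^2$ is bounded when $p\ge3$ and equals $J^3$ when $p=2$. Summing over $s$ gives (2.3), since $S+1\le C\log(KDV/\epsilon)$ and $\log(1/\epsilon)\le1/\epsilon$. $\square$

**Proof of Part 3.** Whatever the draws are, $Q\subset\mathcal H$, so $2^J\le11M\underline\kappa^{-1/2}$. The count above then gives the bound $N(\underline\kappa)$.

By submultiplicativity of total variation distance, after $t$ sweeps the law of $z$ is within $2^{-\lfloor t/\tau\rfloor}$ of its target. The same holds for $\psi$, because $(\beta,\theta)$ is drawn from its exact conditional. Couple the exact and approximate executions one draw at a time. They differ with probability at most $N(\underline\kappa)2^{-\lfloor t/\tau\rfloor}$. $\square$

### A.4 Proof of Theorem 2

In this subsection constants may depend on the corpus, and $|\cdot|$ is the Euclidean norm. Because $h_*$ changes with $n$, we need estimates for the ACGS that are uniform in $h$. They follow from the usual Poisson equation argument, with Burkholder's inequality and the martingale central limit theorem (Hall and Heyde 1980).

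**Lemma 4** *Run the ACGS at $h\in\mathcal H$ from any state, and put $S_k(f)=\sum_{i\le k}\{f(\psi_i)-E_hf\}$. Then*

$$E|S_k(f)|^8\le Ck^4E_h|f|^8.\tag{A.2}$$

*There are positive definite matrices $\Omega_h$, continuous in $h$, such that $k^{-1}E\,S_k(T)S_k(T)^\top\to\Omega_h$, uniformly in $h$ and the starting state. If the run of length $k$ is made at $h_k$, where $h_k\to h$, then $k^{-1/2}S_k(T)\xrightarrow d\mathcal N_p(0,\Omega_h)$.*

**Proof.** The variable $z$ takes finitely many values. Its posterior probabilities, and the entries of its transition matrix $P_h$, are bounded away from zero uniformly over $\mathcal H$. Put $\bar f(z)=E_h(f\mid z)-E_hf$ and $\chi=\sum_{j\ge0}P_h^j\bar f$. The series converges at a uniform geometric rate, and $|\chi|^8\le CE_h|f|^8$. The variables

$$U_i=\{f(\psi_i)-E_h(f\mid z_i)\}+\{\chi(z_i)-P_h\chi(z_{i-1})\}$$

are martingale differences with $E|U_i|^8\le CE_h|f|^8$, and

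$$S_k(f)=\sum_{i\le k}U_i+P_h\chi(z_0)-P_h\chi(z_k).$$

Burkholder's inequality gives (A.2).

Now take $f=T$, whose moments are bounded uniformly over $\mathcal H$ by (2.1). The conditional covariance of $U_i$ is a function of $z_{i-1}$ that is continuous in $h$. Let $\Omega_h$ be its stationary mean. The convergence of second moments follows from uniform ergodicity. The average conditional covariance converges in probability by (A.2), and Lyapunov's condition holds, so the martingale central limit theorem applies.

Finally, the two terms of $U_i$ are uncorrelated, so $\Omega_h\succeq E_h\operatorname{Cov}(T\mid z)$. This matrix is positive definite, because given $z$ the statistic $T$ is not confined to a hyperplane. $\square$

**Proof of Part 1.** For the pilot, $N(\underline\kappa)=O((\log n)^{p/2+3})$, which gives the bound on the number of sweeps. By Part 3 of Theorem 1, the failure probabilities are summable in $n$. So almost surely, for all large $n$,

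$$\mathcal L\big(1/(7M^2\log n)\big)\subset\mathcal C_n\subset\mathcal L(1/\log n).\tag{A.3}$$

Thus $\Delta(\hat h_n)\to0$, and Part 1 follows by compactness. $\square$

**Proof of Part 2.** We condition on the pilot. Under B2 and (A.3), the set $\mathcal C_n$, which contains $h_*$, lies in a nonrandom ball shrinking to $\hat h$. By Lemma 1, it also contains a ball about $\hat h$ with radius of order $(\log n)^{-1/2}$.

By (2.1) there is $r>0$ with $\sup_{h\in\mathcal H}E_he^{r|T|}<\infty$. Consider

$$\nu_h/\nu_{h_*}=\exp\{\langle h-h_*,T\rangle-A(h)+A(h_*)\}.$$

For $h$ and $h_*$ in a small fixed ball about $\hat h$, its derivatives in $(h,h_*)$ of order at most three are bounded by $Ce^{r|T|/8}$. By (A.2), the ergodic average of such a derivative, or of this envelope, differs from its posterior mean by more than $n^{-1/4}$ with probability $O(n^{-2})$.

The posterior means corresponding to $\nabla B_n(\hat h)$ and $\nabla^2B_n(\hat h)$ are $\nabla m(\hat h)/m(h_*)=0$ and $\nabla^2m(\hat h)/m(h_*)$. By the Borel–Cantelli lemma, almost surely

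$$|\nabla B_n(\hat h)|=O(n^{-1/4}),\qquad\nabla^2B_n(\hat h)\to-I,$$

and the third derivatives of $B_n$ on the ball are eventually bounded by a constant.

Hence $B_n$ is eventually strongly concave on a smaller fixed ball, with a modulus free of $n$, and it has a stationary point within $O(n^{-1/4})$ of $\hat h$. This point lies in $\mathcal C_n$, and $\mathcal C_n$ lies in that ball. The point is therefore $\hat h_n$, and Taylor's theorem gives

$$\hat h_n-\hat h=\{I+o(1)\}^{-1}\nabla B_n(\hat h).$$

At $h=\hat h$, the gradient of $\nu_h/\nu_{h_*}$ differs from $T-\nabla A(\hat h)$ by at most $C|h_*-\hat h|e^{r|T|/8}$. This gradient has posterior mean zero, so (A.2) yields

$$n^{1/2}\nabla B_n(\hat h)=n^{-1/2}S_n(T)+o_P(1).$$

Lemma 4 completes the proof, with $\Omega=\Omega_{\hat h}$. $\square$

**Proof of Part 3.** By (A.2) and the Borel–Cantelli lemma, the sample covariance of the $T_i$ converges almost surely to $\nabla^2\Lambda(\hat h)$. Hence $\widehat I_n\to I$.

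Put $Y_j=b^{1/2}(\bar T_j-E_{h_*}T)$. Then

$$\widehat\Omega_n=\frac1b\sum_{j=1}^bY_jY_j^\top-b(\bar T-E_{h_*}T)(\bar T-E_{h_*}T)^\top.$$

By (A.2), the last term has fourth moment $O(b^{-4})$. By Lemma 4, the conditional mean of $Y_jY_j^\top$ given the earlier batches tends to $\Omega$, uniformly in $j$. The deviations from these conditional means are martingale differences with bounded fourth moments, so their average has fourth moment $O(b^{-2})$. Both bounds are summable in $b$, and so $\widehat\Omega_n\to\Omega$ almost surely. The statement about the ellipse follows from Part 2 and Slutsky's theorem. $\square$

### A.5 Proof of Theorem 3

We hide a narrow peak in a broad one, a standard idea in lower bounds for global optimization (see Bachoc et al. 2021). Here the peaks must be realized as marginal likelihoods. Constants depend only on $\mathcal H$ and $M$. Throughout, $\kappa^*$ is taken sufficiently small, which also makes $\rho$ large.

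*Step 1: building blocks.* Let $\|\cdot\|_*$ be the dual norm, and put $\mu=\nabla A$. Under the prior $\nu_h$, the statistic $T$ has mean $\mu(h)$ and covariance $\nabla^2A(h)$. For $a\in(0,1]$ and $x\in\mathcal H$ define $k_{a,x}=\exp\{-a\|T-\mu(x)\|_*^2\}$. With $c_2=c_1^2/8$, we claim that

$$e^{-2p^2-2a\|h-x\|^2}\le\int k_{a,x}\,d\nu_h\le2e^{-c_2a\|h-x\|^2},\qquad h\in\mathcal H^+.\tag{A.4}$$

By (2.2), $\int\|T-\mu(h)\|_*^2\,d\nu_h\le p^2$ and $\|\mu(h)-\mu(x)\|_*\le\|h-x\|$. The lower bound follows from Jensen's inequality.

For the upper bound put $v=x-h$, so that $\langle v,\mu(x)-\mu(h)\rangle\ge c_1\|v\|^2$. On the event $\|T-\mu(x)\|_*\le c_1\|v\|/2$ we then have $\langle v,T-\mu(h)\rangle\ge c_1\|v\|^2/2$. Chernoff's bound with parameter $c_1/2$, together with (2.2), shows that this event has prior probability at most $e^{-c_2\|v\|^2}$. Off the event, $k_{a,x}\le e^{-c_2a\|v\|^2}$. This proves (A.4).

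*Step 2: the likelihoods.* Measure positions from the center of $\mathcal H$. Put $C_2=(1+2p^2+\log4)/c_2$ and $a=8C_2\kappa$. For $\sqrt\rho\le\|x\|\le\rho/4$ define

$$\ell_0=k_{a,0},\qquad\ell_x=\ell_0+e^{a\|x\|^2}k_{1,x}.$$

Note that $a\|x\|^2\ge\kappa\rho\ge\sqrt\rho>C_2$.

Let $m_x$ be the marginal likelihood of $\ell_x$. By (A.4), $m_x(x)\ge e^{a\|x\|^2-2p^2}$. Suppose that $u\ge1$, $h\in\mathcal H^+$, and $m_x(h)\ge e^{-u}m_x(x)$. One of the two terms of $m_x(h)$ is at least half of it, so (A.4) gives

$$\|h-x\|^2\le C_2u\qquad\text{or}\qquad a(\|h\|^2+\|x\|^2)\le C_2u.$$

In either case $\|h-x\|^2\le2C_2u/a$, which shows that $\kappa_1\ge\kappa$. For $u=1$ the second case is impossible. Hence $\mathcal L(1)$ and all maximizers over $\mathcal H^+$ lie within $\sqrt{C_2}$ of $x$, and B1 holds.

*Step 3: the narrow peak is invisible from a distance.* Put $B^2=12/c_2$ and $\mathcal U_x=\{h:\|h-x\|\le B\sqrt a\,\|x\|\}$. This ball contains the set $\mathcal L(1)$ of $\ell_x$. The posterior for $\ell_x$ is a mixture of the posteriors for $\ell_0$ and $k_{1,x}$. We may assume that $4a\le c_2/2$. For $h\in\mathcal H^+\setminus\mathcal U_x$, (A.4) and $\|h\|^2\le2\|x\|^2+2\|h-x\|^2$ bound the weight of the second component by

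$$2e^{2p^2}\exp\big\{5a\|x\|^2-(c_2-4a)\|h-x\|^2\big\}\le2e^{2p^2}e^{-a\|x\|^2}\le Ce^{-\sqrt\rho}.\tag{A.5}$$

*Step 4: there are many places to hide it.* We may assume that $B\sqrt a\le1/8$. For each $r=4^i\sqrt\rho$ with $i\ge0$ and $r\le\rho/8$, take a grid of spacing $5B\sqrt a\,r$ in the cube $[r,2r]^p$. Let $\mathcal X$ be the union of these grids. At scale $r$ the balls $\mathcal U_x$ have radius at most $2B\sqrt a\,r\le r/4$. So the balls $\mathcal U_x$, $x\in\mathcal X$, are pairwise disjoint, and $|\mathcal X|\ge c_3\kappa^{-p/2}\log\rho$ for a constant $c_3>0$.

Run a procedure that makes at most $n$ draws on $\ell_0$. Its requested points and its output meet at most $n+1$ of the balls. So for some $x\in\mathcal X$, they meet $\mathcal U_x$ with probability at most $(n+1)/|\mathcal X|$. Couple this run with a run on $\ell_x$, using (A.5) at each draw. The run on $\ell_x$ returns a point of $\mathcal U_x$ with probability at most

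$$(n+1)/|\mathcal X|+Cne^{-\sqrt\rho}.$$

Since $n\le c\kappa^{-p/2}\log\rho\le c\rho^{p/4}\log\rho$, this is at most $1/4$ when $c$ and $\kappa^*$ are small. $\square$

### A.6 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $P_{\alpha,\beta}$ be the law of one document given $\alpha$ and $\beta$, and put $P_0=P_{\alpha_0,\beta^0}$. We first show that, for every $\beta$ and every $\alpha$ in the range of $\mathcal H^+$,

$$|\alpha-\alpha_0|\le C\|P_{\alpha,\beta}-P_0\|_1.\tag{A.6}$$

Since $\alpha$ is bounded, it is enough to treat $P_{\alpha,\beta}$ near $P_0$. The moments of $X=\beta^\top\theta_1$ up to order three are linear functions of $P_{\alpha,\beta}$. The covariance matrix $\mathbf S$ of $X$ has rank at most $K-1$, with equality at $P_0$ and hence near $P_0$. On matrices of fixed rank the pseudoinverse is locally Lipschitz. Consider the skewness of Mardia (1970),

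$$E\{(X-EX)^\top\mathbf S^+(X'-EX)\}^3,$$

where $X'$ is an independent copy of $X$. By the preceding remarks it differs from its value at $P_0$ by $O(\|P_{\alpha,\beta}-P_0\|_1)$.

When $\mathbf S$ has rank $K-1$, $X$ is an injective affine image of $\theta_1$, and so has the same skewness as $\theta_1$. For $u\in\mathbb R^K$ with coordinate sum zero,

$$E\langle u,\theta_1\rangle^2=\frac{\sum_ju_j^2}{K(K\alpha+1)},\qquad E\langle u,\theta_1\rangle^3=\frac{2\sum_ju_j^3}{K(K\alpha+1)(K\alpha+2)}.$$

For $K\ge3$ the cubic form is not identically zero, so the skewness is a positive multiple of $(K\alpha+1)/(K\alpha+2)^2$. This function has a strictly negative derivative for $\alpha>0$, which proves (A.6).

Let $\widehat P$ be the empirical law of the documents. With probability tending to one, $\|\widehat P-P_0\|_1^2\le\log D/D$, and we work on this event. After division by a factor free of $h$,

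$$m(h)=\int\exp\{-D\,\mathrm{KL}(\widehat P\,\|\,P_{\alpha,\beta})\}\,\pi_\eta(\beta)\,d\beta.$$

Restrict the integral to $\beta$ within $D^{-1/2}$ of $\beta^0$, and bound the divergence by the chi-square divergence. Since $P_0$ is positive, this gives $m(\eta_0,\alpha_0)\ge D^{-C}$. In the other direction, Pinsker's inequality and (A.6) give $m(h)\le De^{-cD(\alpha-\alpha_0)^2}$. Hence

$$\Delta(h)\ge cD(\alpha-\alpha_0)^2-C\log D,\qquad h\in\mathcal H^+.\tag{A.7}$$

The $\eta$-side of $\mathcal H$ has bounded length. So $(\operatorname{diam}\mathcal L(u))^2\le Cu\log D$ for $u\ge1$, which is the bound on $\kappa_1$.

Finally, let $(\eta,\alpha)$ maximize $m$ over $\mathcal H^+$. By (A.7), $\alpha\to\alpha_0$. When the topics are linearly independent and $K\alpha_0$ is given, the law of three words of a document determines the topics up to order (Anandkumar et al. 2012). Let $\mathcal O$ be an open neighborhood of the row permutations of $\beta^0$. By compactness, for large $D$ the divergence in the integral is bounded away from zero outside $\mathcal O$. Since $m(\eta,\alpha)\ge D^{-C}$, the set $\mathcal O$ carries a fraction $1-o(1)$ of the integral. Therefore

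$$1\ge\frac{m(\eta_0,\alpha)}{m(\eta,\alpha)}\ge\{1-o(1)\}\inf_{\beta\in\mathcal O}\frac{\pi_{\eta_0}(\beta)}{\pi_\eta(\beta)}.$$

The density $\pi_\eta$ is invariant under row permutations, so shrinking $\mathcal O$ shows that $\eta\to\eta_0$. In particular, B1 holds for large $D$. $\square$

**Proof of Proposition 2.** Write $T=(T_\eta,T_\alpha)$ and $A(h)=A_1(\eta)+A_2(\alpha)$, and put $Y=T_\alpha-A_2'(\hat\alpha)$. Fix $g=(\eta_g,\alpha_g)\in\mathcal H$ such that $s=\hat\alpha-\alpha_g$ satisfies $|s|\ge d$, and put $h'=(\eta_g,\hat\alpha)$.

Given $z$, the vectors $\theta_1,\dots,\theta_D$ are independent Dirichlet vectors with parameters in a fixed compact set. So on $\mathcal H$, for a constant $c_4>0$,

$$\partial_\alpha^2\Lambda=\operatorname{Var}_h(T_\alpha)\ge E_h\operatorname{Var}(T_\alpha\mid z)\ge2c_4D.$$

Lemma 1 gives $\Delta(h')\le C$. Also $\Delta\ge0$ and $\partial_\alpha^2\Delta\le CD$ on $\mathcal H^+$. A Taylor step of order $D^{-1/2}$ in either direction then shows that $|\partial_\alpha F(h')|\le C\sqrt D$. By (2.1),

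$$\log E_ge^{sY}\le s\,\partial_\alpha F(h')-c_4Ds^2\le C-c_4Ds^2/2.\tag{A.8}$$

Fix a small $\lambda\in(0,1/2]$. Let $\mathcal B$ be the set of $\psi$ for which some $h=(\eta,\alpha)\in\mathcal H$ with $|\alpha-\hat\alpha|\le\lambda d$ satisfies

$$\sup_{y\in\mathcal H}\nu_y(\psi)\le n\,\nu_h(\psi).$$

If $|\tilde\alpha-\hat\alpha|\le\lambda d$, then the $\psi_i$ that gives the largest term of the sum at $(\tilde\eta,\tilde\alpha)$ belongs to $\mathcal B$.

For $\psi\in\mathcal B$ take $y=(\eta,\alpha-\lambda s)$. This point is in $\mathcal H$, because its second coordinate lies between $\alpha_g$ and $\hat\alpha$. Expanding $A_2$ about $\hat\alpha$ gives

$$sY\ge-\lambda^{-1}\log n-C\lambda Ds^2.$$

Choose $\lambda$ so that $C\lambda\le c_4/8$, and suppose that $\log n\le\lambda c_4Dd^2/8$. Then $sY\ge-c_4Ds^2/4$ on $\mathcal B$. By (A.8) and Markov's inequality, $\nu_{g,w}(\mathcal B)\le Ce^{-c_4Dd^2/4}$. This bound passes to mixtures over $g$, and a union bound over $i$ proves the proposition with $c=\min(\lambda,\lambda c_4/8)$. $\square$
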